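# Manufacturing Inside Information in Major-Minor Mean Field Game Systems with Markovian Latent Processes

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

In major-minor mean field games with a latent Markov chain, all agents learn about the chain from the same public signal. We ask whether the major agent can become an insider by randomizing its unobserved control, and at what price. We assume a finite chain with a positive initial law, a latent drift that depends only on the chain, and nondegenerate noise.

We show that the major agent can keep its own Wonham filter while bringing the crowd's filter within mean square distance $\delta$ of the filter that uses only the uncontrolled directions of the signal. If the controlled directions are informative, the least control energy is of order $\log(1/\delta)$. We determine it up to a bounded term for two-state chains, for static chains, and under a full rank condition.

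For a zero-sum dealer game with any number of minor agents, we prove that Nash equilibria exist and bound the crowd's information in all of them. Suppose that the latent drifts are distinct and that all informative directions are controlled. Then, as the noise vanishes, the value converges to that of a disclosure problem for an agent who observes the chain. When the agents bet on the drift itself, there is a threshold control cost: below it the crowd asymptotically learns nothing, and above it everything. Finally, we give a convex linear quadratic example with small noise that has no pure equilibrium in which the minor agents act on beliefs after every history.

## 2. Introduction

Linear quadratic mean field games with a major agent were introduced by Huang [2], and mean field trading games with latent factors by Casgrain and Jaimungal [3]. Firoozi, Caines and Jaimungal [1] combine the two. Their agents observe a common process driven by a latent chain and by the agents' actions. Each agent subtracts the effect of the actions and applies the Wonham filter [4], so all agents hold the same belief. The subtraction requires the major agent's control, which the minor agents do not observe. They can compute it only if the major agent follows a known function of the public history.

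Manipulation of beliefs through hidden actions goes back at least to Holmström [5]; see Cisternas [6] for continuous time. In the pure equilibria of those papers, beliefs coincide on the equilibrium path. Bhaskar [7] shows that private beliefs created by deviations can obstruct pure behaviour in a two-period model. Babichenko [8] studies manipulation in Gaussian games with given private signals. Other work starts from a player who is already informed and asks how much that player reveals [9, 10, 11]; Bergault, Cardaliaguet and Rainer [12] treat an informed major player in a mean field game. Concealment of a state by added noise or by control is studied in [13, 14]. Here the major agent has no private signal and cannot add white noise. It must conceal the chain with a drift of finite energy while it is still learning the chain itself.

*Problem description:* We seek the least control energy with which the major agent can prevent the crowd from learning the latent state. We then ask whether it does so in equilibrium.

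*Motivation:* A large trader knows its own price impact, and the rest of the market does not. If that impact is unpredictable, only the large trader can remove it from the price. Theorem 5 shows that the cost of this advantage grows only logarithmically with the accuracy of concealment. Theorems 6 and 7 exhibit games in which it overturns the prediction of a common filter.

*Methodology:* The major agent runs a Wonham filter from a secretly perturbed prior. It then steers the public signal along the Brownian motion that drives this filter in reversed time. We construct that motion by Föllmer's entropy method for time reversal [15]. The energy is explicit because the Wonham flow is projective. A short-time estimate of the crowd's filter gain gives the lower bound. For small noise we use a linear law that extends the noncanonical transformation of Brownian motion studied by Jeulin and Yor [16], and analyse it by the second moment method of signal detection [17]. The limiting disclosure problem is of the type studied in [9, 10].

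Section 3 states the model. Section 4 solves the concealment problem and derives the equilibrium results. Section 5 concludes.

## 3. Major-Minor Systems with an Unobserved Major Control

### 3.1 Dynamics

With one type of minor agent, the infinite population dynamics of [1] are

$$
\begin{aligned}
dx^0_t&=(A_0x^0_t+B_0u^0_t+b_0)\,dt+\Sigma_0\,dw^0_t,\\
dx^i_t&=(A_1x^i_t+B_1u^i_t+b_1)\,dt+\Sigma_1\,dw^i_t,\\
dy_t&=(f^y(\Gamma_t)+F\bar u_t+F_0u^0_t+H\bar x_t+H_0x^0_t)\,dt+\Sigma\,dw_t
\end{aligned}\tag{1}
$$

on $[0,T]$. The pair $(y,x^0)$ is public, and the mean fields $\bar x,\bar u$ are known functionals of the public history.

The chain $\Gamma$ is independent of the Brownian motions and takes values in the unit vectors $e_1,\dots,e_M$, with $M\ge2$. We denote its transposed generator by $A$, so that $\mathbb E\Gamma_t=e^{tA}p$.

**Assumption 1.** The latent drift depends only on $\Gamma_t$, all $p_j$ are positive, $\Sigma$ and $\Sigma_0$ are invertible, and $(y_0,x_0^0)$ is deterministic.

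Subtract the known terms from $(y,x^0)$, make the noise isotropic, and rotate. The public signal becomes $Z=(Z^\parallel,Z^\perp)\in\mathbb R^m\times\mathbb R^{d-m}$, where

$$
Z^\parallel_t=Y^\parallel_t+\int_0^tv_s\,ds,\qquad Z^\perp_t=Y^\perp_t,\qquad Y_t=\int_0^tf\Gamma_s\,ds+\sigma W_t. \tag{2}
$$

Here $W$ is a standard Brownian motion, $\sigma>0$, and $f$ is a $d\times M$ matrix with columns $f_j$. The integer $m$ is the rank of $F_0$ stacked on $B_0$, and $v\in\mathbb R^m$ is a surjective linear image of $u^0$. We take (2) as the definition of the information structure. Set

$$
r=\dim\operatorname{span}\{f_j^\parallel-f_1^\parallel:1\le j\le M\}\le M-1 .
$$

This is the number of informative directions that the major agent can move.

### 3.2 Control $\sigma$-Fields

The public filtration is $\mathcal F_t=\sigma(Z_{[0,t]})$. The major agent also knows $X=\int_0^\cdot v_s\,ds$, so its filtration is $\mathcal H_t=\sigma(Y_{[0,t]},X_{[0,t]})$. All $\sigma$-fields are completed.

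A *strategy* is a process $v$, possibly defined on an extension of the probability space, such that

$$
\mathcal E(v):=\mathbb E\int_0^T|v_t|^2dt<\infty
$$

and, for each $t$,

$$
X_{[0,t]}\text{ is conditionally independent of }(\Gamma,W)\text{ given }Y_{[0,t]}. \tag{3}
$$

Condition (3) allows private randomization and excludes private signals. It holds whenever $v$ is adapted to $Y$ and an independent random element. A strategy is *pure* if it is $\mathcal F$-adapted, as the admissible controls of [1] are.

Define the three filters

$$
\pi_t=\mathbb E[\Gamma_t\mid Y_{[0,t]}],\qquad \bar\pi_t=\mathbb E[\Gamma_t\mid\mathcal F_t],\qquad \pi^\perp_t=\mathbb E[\Gamma_t\mid Y^\perp_{[0,t]}].
$$

By (3), the major agent's belief $\mathbb E[\Gamma_t\mid\mathcal H_t]$ is always $\pi_t$. For a pure strategy $\mathcal F=\mathcal H$, and hence $\bar\pi=\pi$.

No strategy can deprive the crowd of $\pi^\perp$. We therefore define the *leakage* and the *price of concealment* by

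$$
\mathcal L(v)=\mathbb E\int_0^T|\bar\pi_t-\pi_t^\perp|^2dt,\qquad \mathcal E^*(\delta)=\inf\{\mathcal E(v):\mathcal L(v)\le\delta\}.
$$

If $f^\perp=0$, then $\pi_t^\perp$ is the unconditional law $e^{tA}p$.

### 3.3 Cost Functionals

In both games below, the minor agents' laws stay fixed as functionals of their observations when the major agent deviates. The constant $\kappa>0$ is the major agent's control cost.

*The dealer game.* Minor agent $i\in\{1,\dots,N\}$ takes a position $u^i_t=\alpha^i_t(Z)$, where $\alpha^i$ is a bounded progressively measurable functional. For a fixed matrix $\theta$ with $M$ columns, the costs are

$$
J_i=\mathbb E\int_0^T\big(|u_t^i|^2-2u^i_t\cdot\theta\Gamma_t\big)dt,\qquad J_0=\kappa\,\mathcal E(v)-\frac1N\sum_{i=1}^NJ_i. \tag{4}
$$

Thus the major agent collects the crowd's fees and pays its gains. Payments are not observed before $T$.

*The tracking game.* The cost $J_0$ in (4) is concave in the crowd's positions, so we also consider an infinite population game with convex costs of the form used in [1]. Its latent drift depends on time, as [1] allows.

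Let $T=2$, let $\gamma=\pm1$ be a static equiprobable state, and let all processes start at zero. The dynamics are $dx^0=\sigma\,dw^0$, $dx^i=u^i\,dt+dw^i$, and

$$
\begin{aligned}
dy^1_t&=(\gamma+v_t)\,dt+\sigma\,dW^1_t,\\
dy^2_t&=\gamma\mathbf 1_{\{t\ge1\}}\,dt+\sigma\,dW^2_t,\\
dy^3_t&=\bar u_t\,dt+\sigma\,dW^3_t .
\end{aligned}
$$

The costs are

$$
J_i=\mathbb E\Big[\int_0^2(u^i_t)^2dt+(x^i_2-y^2_2)^2\Big],\qquad J_0=\kappa\,\mathcal E(v)+\mathbb E(y^2_2+y^3_2)^2,
$$

and the public signal is $Z=(y^1,y^2,y^3-\bar x,x^0)$.

A minor agent's first-order condition says that $u^i_t$ is its conditional expectation of $y^2_2-x^i_2$. Hence $u^i$ is a martingale, and

$$
u_t^i=\frac{\hat y_t-x^i_t}{3-t},\qquad \hat y_t=y^2_t+\min(1,2-t)\,\mu_t, \tag{5}
$$

where $\mu_t=\mathbb E[\gamma\mid\mathcal F_t]$. A *Bayesian response* to $v$ is the law (5) with a progressively measurable functional $\mu_t(Z)\in[-1,1]$ that equals this conditional mean when $v$ is played. Off the equilibrium path, we require only that $\mu$ be some belief.

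## 4. Concealment and Equilibria

We write $\mathbb W$ for Wiener measure, $\mathrm{KL}$ for relative entropy, and $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. Constants $C$ may change from line to line.

### 4.1 Public Filter Evolution

We use two classical results. Put $h_t=f\Gamma_t+(v_t,0)$. By (3), in the filtration generated by $(\Gamma,W,X)$, the process $W$ remains a Brownian motion and $\Gamma$ keeps its generator. The standard filtering theorem therefore applies.

**Lemma 1** ([18, Chapters 7 and 8]). *For every strategy, the law of $Z/\sigma$ is absolutely continuous with respect to $\mathbb W$. Moreover,*

$$
d\bar\pi_t=A\bar\pi_t\,dt+g_t\,d\bar W_t,\qquad g_t=\sigma^{-1}\mathbb E[(\Gamma_t-\bar\pi_t)h_t^\top\mid\mathcal F_t], \tag{6}
$$

*where $\sigma\,d\bar W_t=dZ_t-\mathbb E[h_t\mid\mathcal F_t]\,dt$ defines an $\mathcal F$-Brownian motion.*

Let $a(q)=(\operatorname{diag}q-qq^\top)f^\top$, with column blocks $a^\parallel$ and $a^\perp$. The Wonham filters $\pi$ and $\pi^\perp$ satisfy equations of the form (6), with their own innovations and with gains $a(\pi)/\sigma$ and $a^\perp(\pi^\perp)/\sigma$. Since all $p_j$ are positive, $\operatorname{rank}a^\parallel(p)=r$.

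**Lemma 2** (Föllmer [15]). *Let $B$ be a continuous process and $R$ a random element of a Polish space. Suppose that*

$$
K=\mathrm{KL}\big(\mathrm{Law}(R,B)\mid\mathrm{Law}(R)\otimes\mathbb W\big)<\infty .
$$

*Then there is a process $\beta$, predictable for $\mathcal R_s=\sigma(R,B_{[0,s]})$, such that $B-\int_0^\cdot\beta_s\,ds$ is an $\mathcal R$-Brownian motion and $\mathbb E\int_0^T|\beta_s|^2ds=2K$.*

### 4.2 Major Agent's Concealment Problem: The Reversed Filter

**Lemma 3.** *Let $\sigma=1$. There is a constant $C$ such that, for every $\eta\in(0,\frac12]$, some strategy satisfies*

$$
\mathcal E(v)\le2(M-1)\log(1/\eta)+C
$$

*and, almost surely, $|\bar\pi^j_t-\pi_t^{\perp,j}|\le4\eta\,\pi^{\perp,j}_t$ for all $j$ and $t$.*

*Proof.* **Step 1: a secret prior.** Let $\lambda$ be normalized Lebesgue measure on the probability simplex. The major agent draws $\xi$, independently of $(\Gamma,W)$, uniformly from the subset

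$$
S=\{x:|x_j-p_j|\le\eta p_j\text{ for all }j\}
$$

of the simplex. Then $\mathbb E\xi=p$ and $\lambda(S)=c\,\eta^{M-1}$, with $c=c(p)>0$.

Define an auxiliary measure $\tilde{\mathbb P}$ by $d\tilde{\mathbb P}/d\mathbb P=\xi_j/p_j$ on $\{\Gamma_0=e_j\}$. This density lies in $[1-\eta,1+\eta]$. The laws of $\xi$ and of $(\Gamma,W)$ are unchanged, but under $\tilde{\mathbb P}$ the conditional law of $\Gamma_0$ given $\xi$ is $\xi$.

Let $f^l$ be the $l$-th row of $f$, and let the invertible matrix $U_t$ solve

$$
dU_t=AU_t\,dt+\sum_{l=1}^d\operatorname{diag}(f^l)\,U_t\,dY^l_t,\qquad U_0=I .
$$

The unnormalized form of the Wonham filter gives

$$
\tilde\pi_t:=\tilde{\mathbb E}[\Gamma_t\mid\xi,Y_{[0,t]}]=U_t\xi/\ell_t,\qquad\ell_t=\mathbf 1^\top U_t\xi .
$$

It also shows that, under $\tilde{\mathbb P}$, the law of $(\xi,Y)$ has density $\mathbf 1_S\,\ell_T/\lambda(S)$ with respect to $\lambda\otimes\mathbb W$.

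**Step 2: entropy.** The map $x\mapsto U_Tx/\mathbf 1^\top U_Tx$ is injective on the simplex. Its Jacobian is $\det U_T/(\mathbf 1^\top U_Tx)^M$, as one sees by writing the volume element of the positive cone as $s^{M-1}ds\,dx$. Hence the density of $(\tilde\pi_T,Y)$ with respect to $\lambda\otimes\mathbb W$, evaluated at the realized point, is

$$
\frac{\ell_T^{M+1}}{\lambda(S)\det U_T}.
$$

The formulas of Itô and Liouville give

$$
\begin{aligned}
\log\ell_T&=\int_0^Tf\tilde\pi_t\cdot dY_t-\tfrac12\int_0^T|f\tilde\pi_t|^2dt,\\
\log\det U_T&=T\operatorname{tr}A+\sum_j\big(f_j\cdot Y_T-\tfrac T2|f_j|^2\big).
\end{aligned}
$$

Under $\tilde{\mathbb P}$, the process $Y-\int f\tilde\pi\,dt$ is a Brownian motion in the filtration of $(\xi,Y)$. Thus $K_0=\mathrm{KL}(\mathrm{Law}_{\tilde{\mathbb P}}(\tilde\pi_T,Y)\mid\lambda\otimes\mathbb W)$ satisfies

$$
\begin{aligned}
2K_0&=2\log\frac1{\lambda(S)}+\tilde{\mathbb E}\int_0^T\Big(|f\tilde\pi_t|^2+\sum_j|f_j-f\tilde\pi_t|^2-2\operatorname{tr}A\Big)dt\\
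&\le2(M-1)\log(1/\eta)+C.
\end{aligned}\tag{7}
$$

**Step 3: time reversal.** Apply Lemma 2 under $\tilde{\mathbb P}$ to

$$
R=(\tilde\pi_T,Y^\perp),\qquad B_s=Y^\parallel_T-Y^\parallel_{T-s}.
$$

Wiener measure is invariant under this reversal, so the chain rule for entropy gives $K\le K_0$. Set $v_t=-\beta_{T-t}$. We must show that $v$ is adapted in forward time.

Let $\mathcal S_t=\sigma(\tilde\pi_t,Y^\perp_{[0,t]})$ and $\mathcal Y^t=\sigma(Y_s-Y_t:s\ge t)$. The matrix $U_TU_t^{-1}$ is invertible and $\mathcal Y^t$-measurable. Given $\mathcal Y^t$, the vectors $\tilde\pi_t$ and $\tilde\pi_T$ therefore determine each other, so

$$
\mathcal R_{T-t}=\mathcal S_t\vee\mathcal Y^t. \tag{8}
$$

Given $(\xi,Y_{[0,t]})$, the law of the future increments of $Y$ depends only on $\tilde\pi_t$. Hence $Y_{[0,t]}$ and $\mathcal Y^t$ are conditionally independent given $\mathcal S_t$. It follows that

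$$
\tilde{\mathbb E}\Big[\frac1s\int_{t-s}^tv_u\,du\;\Big|\;\mathcal R_{T-t}\Big]=-\frac1s\,\tilde{\mathbb E}\big[Y^\parallel_t-Y^\parallel_{t-s}\mid\mathcal R_{T-t}\big]
$$

is $\mathcal S_t$-measurable. By Lebesgue differentiation in $L^2(\tilde{\mathbb P})$, the left side tends to $v_t$ as $s\downarrow0$, for almost every $t$. Thus $v_t$ is $\mathcal S_t$-measurable for almost every $t$.

Consequently, $v$ agrees almost everywhere with its predictable projection on the filtration of $(\xi,Y)$. It is therefore a strategy. Moreover $\mathcal E(v)\le2K_0/(1-\eta)$. Since $\eta\log(1/\eta)$ is bounded, (7) gives the energy bound.

**Step 4: the crowd's belief.** By construction,

$$
Z^\parallel_T-Z^\parallel_{T-s}=B_s-\int_0^s\beta_u\,du
$$

is an $\mathcal R$-Brownian motion under $\tilde{\mathbb P}$. Its increments after time $T-t$ determine $Z^\parallel_{[0,t]}$. By (8), $Z^\parallel_{[0,t]}$ is $\tilde{\mathbb P}$-independent of $(\tilde\pi_t,Y^\perp_{[0,t]})$. Hence

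$$
\tilde{\mathbb E}[\Gamma_t\mid\mathcal F_t]=\tilde{\mathbb E}[\tilde\pi_t\mid\mathcal F_t]=\tilde{\mathbb E}[\tilde\pi_t\mid Y^\perp_{[0,t]}]=\pi^\perp_t .
$$

Bayes' formula now gives

$$
\frac{1-\eta}{1+\eta}\,\pi_t^{\perp,j}\le\bar\pi^j_t\le\frac{1+\eta}{1-\eta}\,\pi^{\perp,j}_t .
$$

Both filters are continuous, so this holds for all $t$ simultaneously. ∎

### 4.3 Major Agent's Concealment Problem: Linear Laws

Fix a subspace $L\subset\mathbb R^m$, and denote orthogonal projection onto it by a superscript $L$. For $k\ge0$ and $s_0>0$, put

$$
\Lambda_t=s_0+\int_0^te^{ks}ds .
$$

Let $\xi$ be a private, continuous, centered Gaussian process in $L$ with independent increments and covariance $\big(e^{kt}\Lambda_t-\int_0^te^{2ks}ds\big)I$. The scalar factor starts at $s_0$ and is nondecreasing. Define

$$
v_t=-\frac1{\Lambda_t}\Big(\int_0^te^{ks}\,dY^L_s+\sigma\xi_t\Big). \tag{9}
$$

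**Lemma 4.**

*(i) Under (9), $Z^L=\int_0^\cdot\psi_s\,ds+\sigma B$. Here $B$ is a Brownian motion independent of $\Gamma$ and of the components of $W$ orthogonal to $L$, and*

$$
\psi_t=\frac1{\Lambda_t}\Big(s_0f^L\Gamma_0+\sum_{0<\tau\le t}\Lambda_\tau f^L(\Gamma_\tau-\Gamma_{\tau-})\Big).
$$

*The process $v+f^L\Gamma-\psi$ is centered and independent of $\Gamma$. Its energy is $\sigma^2(\dim L)\log(\Lambda_T/s_0)$.*

*(ii) Take $L=\mathbb R^m$, $s_0=\sigma^3$ and $k=\rho/\sigma^2$, with $\rho>0$ fixed. Then*

$$
\limsup_{\sigma\to0}\;\mathbb E\int_0^T|v_t+f^\parallel\Gamma_t|^2dt\le m\rho T .
$$

*For every fixed event $\Omega'\in\sigma(\Gamma)$ of positive probability, the law of $Z^\parallel/\sigma$ given $\Omega'$ converges to $\mathbb W$ in total variation.*

*Proof.* **Part (i).** The Gaussian martingale $\Xi_t=\int_0^te^{ks}dW^L_s+\xi_t$ has covariance $e^{kt}\Lambda_tI$. Integration by parts gives

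$$
v=\psi-f^L\Gamma-\sigma\,\Xi/\Lambda .
$$

This proves the energy formula, and the representation of $Z^L$ with $B=W^L-\int\Xi/\Lambda\,dt$. For $s\le t$,

$$
\operatorname{Cov}(\Xi_t,B_s)=\Big(\int_0^se^{ku}du-\int_0^s\frac{e^{ku}\Lambda_u}{\Lambda_u}du\Big)I=0 .
$$

So the centered Gaussian process $B$ has independent increments. Its quadratic variation is $tI$, and hence it is a Brownian motion.

**Part (ii).** The function $\psi$ is a sum of pulses $\phi_\tau(t)=\mathbf 1_{\{t\ge\tau\}}\Lambda_\tau/\Lambda_t$ with bounded coefficients. There is one pulse at $\tau=0$ and one at each jump time. Since $dt=e^{-kt}d\Lambda_t$, their inner products in $L^2[0,T]$ satisfy

$$
\langle\phi_\tau,\phi_\tau\rangle\le e^{-k\tau}\Lambda_\tau,\qquad\langle\phi_\tau,\phi_{\tau'}\rangle=\frac{\Lambda_\tau}{\Lambda_{\tau'}}\langle\phi_{\tau'},\phi_{\tau'}\rangle\quad(\tau<\tau'). \tag{10}
$$

We have $e^{-k\tau}\Lambda_\tau\le s_0+1/k=O(\sigma^2)$, and the number of jumps has a finite second moment. Thus $\mathbb E\int|\psi|^2dt\to0$. Also $\sigma^2\log(\Lambda_T/s_0)\to\rho T$. This proves the first claim.

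For the second claim, an approximation lets us assume that the number of jumps is bounded on $\Omega'$. Let $\psi,\psi'$ be independent copies conditioned on $\Omega'$. By the Cameron–Martin formula, the density of the conditional law of $Z^\parallel/\sigma$ has second moment

$$
\mathbb E\exp\big(\langle\psi,\psi'\rangle/\sigma^2\big)
$$

under $\mathbb W$. By (10), the exponent is bounded uniformly for $\sigma\le1$.

The two copies almost surely have no common jump time. Furthermore, $\Lambda_\tau/\Lambda_{\tau'}\to0$ for $\tau<\tau'$, and $\langle\phi_0,\phi_0\rangle\le\sigma^3$. So the exponent tends to zero almost surely. The second moment therefore tends to one, which implies convergence in total variation. ∎

### 4.4 The Price of Concealment

**Theorem 5.** *Under Assumption 1, there is a constant $C=C(A,f,p,\sigma,T)$ such that, for all $\delta\in(0,1]$,*

$$
r\,\sigma^2\log\frac1\delta-C\;\le\;\mathcal E^*(\delta)\;\le\;(M-1)\,\sigma^2\log\frac1\delta+C .
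$$

*If $r=M-1$, or if the chain is static ($A=0$), then*

$$
\mathcal E^*(\delta)=r\,\sigma^2\log\frac1\delta+O(1). \tag{11}
$$

*In particular, (11) holds for every two-state chain with $f_1^\parallel\ne f_2^\parallel$. Whenever $r\ge1$, no strategy has zero leakage.*

*Proof.* Dividing (2) by $\sigma$, we may assume that $\sigma=1$. It suffices to consider small $\delta$.

**Upper bounds.** The general bound follows from Lemma 3 with $16T\eta^2=\delta$.

If $A=0$, use (9) with $k=0$ and $L=\operatorname{span}\{f_j^\parallel-f_1^\parallel\}$. Lemma 4(i) gives $\mathcal E(v)\le r\log(1+T/s_0)+C$. The part of $Z^\parallel$ orthogonal to $L$ is independent of $(\Gamma,Y^\perp,Z^L)$ and can be ignored. By (10),

$$
\mathrm{KL}\big(\mathrm{Law}(\Gamma,Y^\perp,Z^L)\mid\mathrm{Law}(\Gamma,Y^\perp)\otimes\mathbb W\big)=\tfrac12\mathbb E\int_0^T|\psi_t|^2dt\le Cs_0 .
$$

This quantity dominates the mutual information of $\Gamma$ and $Z^L_{[0,t]}$ given $Y^\perp_{[0,t]}$, which equals $\mathbb E\,\mathrm{KL}(\bar\pi_t\mid\pi_t^\perp)$. Pinsker's inequality gives $\mathcal L(v)\le Cs_0$. Take $s_0=\delta/C$.

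**Lower bound.** Let $r\ge1$ and $\mathcal L(v)\le\delta<T/2$. We first show that the crowd's gain in the controlled directions is small. The difference $D=\bar\pi-\pi^\perp$ satisfies

$$
dD_t=\big(A-a^\perp(\pi_t^\perp)f^\perp\big)D_t\,dt+g_t^\parallel\,d\bar W^\parallel_t+\big(a^\perp(\bar\pi_t)-a^\perp(\pi_t^\perp)\big)d\bar W_t^\perp .
$$

Itô's formula gives $\int_0^t\|g_s^\parallel\|^2ds\le\|D_t\|^2+C\delta$. Averaging over $t\in[T/2,T]$ yields

$$
\int_0^{T/2}\|g_s^\parallel\|^2ds\le C\delta. \tag{12}
$$

We next bound the control needed to produce so small a gain. Since $v_t$ is $\mathcal H_t$-measurable, (6) gives, for almost every $t$,

$$
\mathbb E g_t^\parallel=\mathbb E\,a^\parallel(\bar\pi_t)+\mathbb E[(\pi_t-\bar\pi_t)v_t^\top]. \tag{13}
$$

Write $a_*=a^\parallel(p)$, with pseudoinverse $a_*^+$. The Wonham equations have bounded Lipschitz coefficients on the simplex. Hence, in $L^2$,

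$$
\pi_t=p+a(p)W_t+O(t),\qquad\pi_t^\perp=p+a^\perp(p)W_t^\perp+O(t).
$$

Now $\bar\pi_t=\mathbb E[\pi_t\mid\mathcal F_t]$, and $\pi_t^\perp$ is $\mathcal F_t$-measurable. Therefore $\|\bar\pi_t-p\|\le C\sqrt t$, and

$$
\|a_*^+(\pi_t-\bar\pi_t)\|\le\|a_*^+(\pi_t-\pi_t^\perp)\|\le\sqrt{rt}+Ct .
$$

The last step uses that $a_*^+a_*$ is an orthogonal projection of rank $r$.

Multiply (13) by $a_*^+$, take the trace, and apply the Cauchy–Schwarz inequality. This gives

$$
r\le(\sqrt{rt}+Ct)\,\|v_t\|+C\|g_t^\parallel\|+C\sqrt t .
$$

Using $(1-x)_+^2/(1+y)^2\ge1-2x-2y$ for $x,y\ge0$, we obtain

$$
\|v_t\|^2\ge\frac rt-C\,\frac{\|g_t^\parallel\|}t-\frac C{\sqrt t}.
$$

Integrate over $[\delta,T/2]$. By (12) and the Cauchy–Schwarz inequality, the middle term contributes at most $C\sqrt\delta\cdot\delta^{-1/2}=C$. Hence $\mathcal E(v)\ge r\log(1/\delta)-C$. Letting $\delta\to0$ rules out zero leakage. ∎

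### 4.5 Nash and $\epsilon$-Nash Equilibria

For the dealer game, define

$$
\begin{aligned}
\Phi(v,\alpha)&=\kappa\,\mathcal E(v)+\mathbb E\int_0^T\big(2\alpha_t\cdot\theta\Gamma_t-|\alpha_t|^2\big)dt,\\
\Psi(v)&=\max_\alpha\Phi(v,\alpha)=\kappa\,\mathcal E(v)+\mathbb E\int_0^T|\theta\bar\pi_t|^2dt,
\end{aligned}
$$

and let $V_\sigma=\inf_v\Psi(v)$. The leakage relevant to payoffs is

$$
\mathcal L_\theta(v)=\mathbb E\int_0^T|\theta(\bar\pi_t-\pi_t^\perp)|^2dt .
$$

We compare the major agent with an agent who observes $\Gamma$. A *disclosure policy* consists of finitely many times $0<t_1<\dots<t_n<T$ and messages $\zeta_i$ in the simplex. Each $\zeta_i$ is drawn from a kernel that depends on $\Gamma_{t_i}$ and on the earlier messages. With $q_t=\mathbb E[\Gamma_t\mid\zeta_i:t_i\le t]$, set

$$
V_0=\inf_{\text{policies}}\mathbb E\int_0^TG(q_t)\,dt,\qquad G(q)=\kappa\sum_jq_j|f_j-fq|^2+|\theta q|^2 .
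$$

**Theorem 6.** *Under Assumption 1, the dealer game has the following properties, uniformly in $N\ge1$.*

*(i) A Nash equilibrium exists, with cost $V_\sigma$ to the major agent. Every $\epsilon$-Nash equilibrium satisfies $\Psi(v)\le V_\sigma+2\epsilon$.*

*(ii) Fix $\sigma$. There is a constant $C$ such that, for $0\le\epsilon\le\kappa\le\frac12$, every $\epsilon$-Nash equilibrium satisfies*

$$
\mathcal L_\theta(v)\le C\kappa\log(1/\kappa).
$$

*If $\mathcal L_\theta(0)>0$ and $\kappa$ is small, none of these equilibria is pure. Suppose moreover that $r\ge1$, that $r=M-1$ or $A=0$, and that the columns of $\theta$ are affinely independent. Then every such equilibrium satisfies*

$$
\kappa/C\le\mathcal L_\theta(v)\le C\kappa,\qquad\big|\mathcal E(v)-r\sigma^2\log(1/\kappa)\big|\le C .
$$

*(iii) Fix $\kappa$. If $f^\perp=0$ and the $f_j$ are distinct, then $V_\sigma\to V_0$ as $\sigma\to0$.*

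*(iv) In the setting of (iii), let $\theta=f$, and take any $\epsilon_\sigma$-Nash equilibria with $\epsilon_\sigma\to0$. In $L^2(dt\otimes\mathbb P)$, the major agent's forecast satisfies $f\pi_t-f\Gamma_t\to0$, while the crowd's forecast satisfies*

$$
f\bar\pi_t-fe^{tA}p\to0\quad\text{if }\kappa<1,\qquad\qquad f\bar\pi_t-f\Gamma_t\to0\quad\text{if }\kappa>1 .
$$

*Proof.* **Part (i).** We first show that $\Psi$ has a minimizer. Identify a strategy with the law of $(\Gamma,W,X)$. A minimizing sequence has bounded energy, so it is tight when $X$ is viewed in $C([0,T];\mathbb R^m)$.

Condition (3) says that $\mathbb E[\varphi(X_{[0,t]})\chi]=0$ for all bounded continuous $\varphi$ and all bounded measurable $\chi(\Gamma,W)$ with $\mathbb E[\chi\mid Y_{[0,t]}]=0$. This passes to weak limits, because $\chi$ can be approximated by bounded continuous functions in $L^1$ of the fixed law of $(\Gamma,W)$.

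The energy is lower semicontinuous. In the definition of $\Psi$, it suffices to take the supremum over adapted step processes with bounded continuous coefficients, since these are dense in the predictable $L^2$ space of any law. So $\Psi$ is lower semicontinuous, and a minimizer $v^*$ exists.

Let $\mathcal K$ be the set of progressive functionals bounded by $\max_j|\theta e_j|$. It is convex and weakly compact in $L^2(dt\otimes\mathrm{Law}(\sigma W))$. By Lemma 1 and bounded convergence, $\Phi(v,\cdot)$ is well defined and strongly continuous on $\mathcal K$. It is concave, and hence weakly upper semicontinuous. Also, $\Phi(\cdot,\alpha)$ is affine on the convex set of laws of strategies.

These are the hypotheses of Fan's minimax theorem [19]. It yields $\alpha^*\in\mathcal K$ with $\inf_v\Phi(v,\alpha^*)=V_\sigma$. Therefore

$$
\Phi(v^*,\alpha)\le V_\sigma\le\Phi(v,\alpha^*)\qquad\text{for all }v,\alpha,
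$$

and $(v^*,\alpha^*,\dots,\alpha^*)$ is a Nash equilibrium.

In any profile, $J_0=N^{-1}\sum_i\Phi(v,\alpha^i)$. In an $\epsilon$-Nash equilibrium, the minor agents' near optimality gives $J_0\ge\Psi(v)-\epsilon$. The major agent's option of deviating to $v^*$ gives $J_0\le V_\sigma+\epsilon$.

**Part (ii).** By orthogonality, $\Psi-\kappa\mathcal E-\mathcal L_\theta$ does not depend on $v$. Comparing with strategies of leakage at most $\kappa$, part (i) gives

$$
\kappa\,\mathcal E(v)+\mathcal L_\theta(v)\le\kappa\,\mathcal E^*(\kappa)+C\kappa. \tag{14}
$$

Theorem 5 now gives the first bound. Every pure strategy has $\mathcal L_\theta(v)=\mathcal L_\theta(0)$. If this number is positive, it violates the bound for small $\kappa$.

Under the additional hypotheses, $\theta$ is injective on vectors whose entries sum to zero. Hence $c\mathcal L\le\mathcal L_\theta\le C\mathcal L$ for some $c>0$. Put $z=\mathcal L(v)/\kappa>0$. Applying Theorem 5 to both sides of (14), the terms in $\log(1/\kappa)$ cancel, and we obtain

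$$
cz-r\sigma^2\log z\le C .
$$

So $z$ is bounded above and away from zero. The energy estimate then follows from Theorem 5 and (14).

**Part (iii), lower bound.** Put $\tilde f_t=f(\Gamma_t-\bar\pi_t)$, and identify $v$ with $(v,0)$. From $|v|^2\ge-2v\cdot\tilde f-|\tilde f|^2$ and (6),

$$
\mathbb E|v_t|^2\ge\mathbb E|\tilde f_t|^2-2\sigma\,\mathbb E\operatorname{tr}(fg_t).
$$

The martingale part of $\bar\pi$ is bounded, so $\mathbb E\int|g|^2dt\le C$, independently of $\sigma$ and $v$. Hence

$$
\Psi(v)\ge\mathbb E\int_0^TG(\bar\pi_t)\,dt-C\sigma. \tag{15}
$$

To compare the integral with $V_0$, we use the splitting construction of [9] on a time grid. Let $Q_i$ be the conditional law of $\bar\pi_{t_i}$ given the earlier grid values. By (6), its mean is $\nu_i=e^{(t_i-t_{i-1})A}\bar\pi_{t_{i-1}}$, where $t_0=0$.

Evaluate $Q_i$ and $\nu_i$ at the earlier messages. When $\Gamma_{t_i}=e_j$, draw $\zeta_i$ from the law $\zeta^jQ_i(d\zeta)/\nu_i^j$. By induction and Bayes' formula, $q_{t_i}=\zeta_i$, and $(\zeta_i)$ has the law of $(\bar\pi_{t_i})$. Between grid points, $q_t=e^{(t-t_i)A}\zeta_i$. Since $\bar\pi$ is continuous, refining the grid gives $V_0\le\mathbb E\int G(\bar\pi_t)\,dt$. Thus $V_\sigma\ge V_0-C\sigma$.

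**Part (iii), upper bound.** Fix a policy, and realize its kernels with private uniform variables. The major agent estimates $\Gamma_{t_i}$ by choosing the column of $f$ nearest to $(Y_{t_i}-Y_{t_i-\sigma})/\sigma$. All these estimates are correct with probability tending to one. Let $\hat\zeta_i$ and $\hat q_t$ be the messages and beliefs computed from the estimates.

Let $v^\circ$ be the strategy of Lemma 4(ii), with public signal $Z^\circ$. The major agent plays $v=v^\circ+f\hat q$. Since

$$
v=(v^\circ+f\Gamma)+f(\hat q-q)+f(q-\Gamma),
$$

we have

$$
\limsup_{\sigma\to0}\mathcal E(v)^{1/2}\le\Big(\mathbb E\int_0^T|f(\Gamma_t-q_t)|^2dt\Big)^{1/2}+\sqrt{m\rho T}.
$$

The history $Z_{[0,t]}$ is a function of $Z^\circ$ and $(\hat\zeta_i)_{t_i\le t}$. Apply Lemma 4(ii) to the finitely many values of $(\Gamma_{t_1},\dots,\Gamma_{t_n},\Gamma_t)$. It shows that

$$
\mathrm{Law}\big(\Gamma_t,(\hat\zeta_i)_{t_i\le t},Z^\circ/\sigma\big)\longrightarrow\mathrm{Law}\big(\Gamma_t,(\zeta_i)_{t_i\le t}\big)\otimes\mathbb W
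$$

in total variation.

The second moment of a conditional mean of $\theta\Gamma_t$ is the supremum of $\mathbb E(2\alpha\cdot\theta\Gamma_t-|\alpha|^2)$ over uniformly bounded predictors $\alpha$. It is therefore continuous in total variation. Hence

$$
\limsup_{\sigma\to0}\mathbb E|\theta\bar\pi_t|^2\le\mathbb E|\theta q_t|^2 .
$$

Integrate in $t$, let $\rho\to0$, and take the infimum over policies. This gives $\limsup V_\sigma\le V_0$.

**Part (iv).** The estimator just used shows that $f\pi-f\Gamma\to0$. Write $p_t=e^{tA}p$. For $\theta=f$ we have the two identities

$$
\begin{aligned}
\mathbb EG(\bar\pi_t)&=G(p_t)+(1-\kappa)\,\mathbb E|f(\bar\pi_t-p_t)|^2\\
&=\mathbb E|f\Gamma_t|^2+(\kappa-1)\,\mathbb E|f(\Gamma_t-\bar\pi_t)|^2 .
\end{aligned}
$$

By (15) and part (i), $\mathbb E\int G(\bar\pi_t)\,dt\le V_\sigma+o(1)$.

If $\kappa<1$, the policy with no messages gives $\lim V_\sigma=V_0\le\int G(p_t)\,dt$, and the first identity proves the claim. If $\kappa>1$, then $V_\sigma\le\Psi(0)\le\mathbb E\int|f\Gamma_t|^2dt$, and the second identity proves the claim. ∎

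Pure equilibria can fail for convex costs as well.

**Theorem 7.** *In the tracking game, let $\kappa<\frac12$ and $0<\epsilon<\frac12-\kappa$. The following holds for all sufficiently small $\sigma$. For every pure strategy and every Bayesian response to it, the major agent can lower its cost by more than $\epsilon$. The deviation can be chosen pure and affine in the history of $y^1$.*

*Proof.* Averaging (5) gives $\bar x_2=\int_0^2\hat y_t(3-t)^{-2}dt$. Under any strategy of the major agent,

$$
y^2_2+y^3_2=\gamma+I_1+I_2+O(\sigma)\quad\text{in }L^2,
$$

with an error independent of the strategies, where

$$
I_1=\int_0^1\frac{\mu_t}{(3-t)^2}\,dt,\qquad I_2=\int_1^2\frac{(t-1)\gamma+(2-t)\mu_t}{(3-t)^2}\,dt .
$$

Since $|\mu_t|\le1$, we have $|I_1|\le\frac16$ and $|I_2|\le\frac12$.

Under the given pure strategy, the crowd recovers $Y^1_t=\gamma t+\sigma W^1_t$. Thus $\mathbb E(\mu_t-\gamma)^2\le\min(1,\sigma^2/t)$. Uniformly over pure strategies,

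$$
J_0\ge\big(1+\tfrac16+\tfrac12\big)^2-o(1)=\tfrac{25}9-o(1).
$$

Now let the major agent use (9) on $[0,1]$, with $k=0$ and $s_0=\sigma^3$, and play zero afterwards. By Lemma 4(i), its energy is at most $1+\sigma^2\log(1+\sigma^{-3})$. Since $\int\psi^2dt/\sigma^2\le\sigma$, the laws of $Z_{[0,1]}$ given $\gamma=1$ and $\gamma=-1$ are $O(\sqrt\sigma)$ apart in total variation. So $\mathbb E[\gamma I_1]=o(1)$, uniformly over functionals $\mu$. Therefore

$$
\mathbb E(\gamma+I_1+I_2)^2\le\mathbb E\big(\tfrac32+\gamma I_1\big)^2\le\tfrac94+\tfrac1{36}+o(1).
$$

The gain from the deviation is at least

$$
\tfrac{25}9-\tfrac94-\tfrac1{36}-\kappa-o(1)=\tfrac12-\kappa-o(1).
$$

For $k=0$, the private process $\xi$ is a single Gaussian variable. Some fixed value of it does at least as well as the average. For that value, substituting $Y^1=y^1-\int v\,dt$ into (9) gives a linear Volterra equation for $v$. Its unique solution is an affine non-anticipating functional of $y^1$. ∎

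**Remark 1.** The best response calculation in [1] holds the filtered drift and the offset processes fixed when the major agent deviates. This is appropriate if the unimpacted signal $Y$ is itself public. Theorem 7 shows that observing $(y,x^0)$ is not a substitute for observing $Y$, although both give the same filter along every pure strategy.

## 5. Conclusions

A major agent with no private signal can acquire inside information about a latent chain by randomizing its control. Under Assumption 1 and $r\ge1$, the price is logarithmic in the residual leakage. Its leading constant is $r\sigma^2$ when $r=M-1$ or the chain is static. In the dealer game, concealment occurs in every equilibrium when control is cheap. With distinct drifts and full control of the informative directions, the vanishing noise limit is an informed agent's disclosure problem.

Two questions remain open. For a switching chain with $1\le r<M-1$, we have determined the order of the price but not its constant. For the tracking game, we have ruled out pure equilibria with Bayesian responses but have not constructed a randomized one.
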